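# A Shannon Law for the Price of Data in Multi-Round Betting Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data can be copied for free, but its use leaves traces in prices. We show that this leakage governs what a dataset is worth in a multi-round version of the pricing game of Casaburi, Piccioli and Vivo. The owner of an arbitrary finite dataset $S$ commits to a policy for selling signals, which cannot be resold, to successive groups of risk-neutral Bayesian players. They bet against her and against one another on an outcome $W$, and the odds are published after each round. Let $I$ be the mutual information of $S$ and $W$, in nats. In the limit of many players per round, and with enough rounds, her optimal profit measured in pots lies between $\max\{I/4,\ I-\log(1+I)-3\}$ and $I$. The lower bounds hold in every equilibrium of explicit policies, one of which hides the dataset among decoys and sells their removal. The constant $1/4$ and the coefficient of the logarithm are both optimal, and for binary outcomes the optimal constant is $1/2$. For information-stable sources we also find the asymptotic price under any horizon and discounting. It is the value of an exhaustible resource whose stock is $I$.

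## I. Introduction

Economic theory knows how to value a stock of oil. Every barrel sold today is missing tomorrow, and the price follows from spreading a finite stock over time [1]. A dataset seems to offer no such handle, since its owner keeps it after every sale. It is not even clear in which unit the stock should be measured. Shannon's mutual information [2] is the obvious candidate, but the classical ways of converting it into money rely on a logarithm in the investor's objective [3, 4] or in the payment rule [5].

Casaburi, Piccioli and Vivo [6], building on [7], proposed to derive the price of data from competition. In their game, $N$ players stake one unit each on an uncertain outcome and the winners share the pot. One player holds extra data and may sell part of it to a rival. They analyze one round, one buyer and a prescribed piece of data, with the remaining players unaware that anyone is better informed. As open directions they name repeated play, aware competitors, correlated data, non-binary outcomes and a strategic choice of what to sell.

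In this paper we let several rounds of betting precede the outcome, and we allow the other four extensions as well. The players are risk-neutral and fully aware. The owner commits to a selling policy of her choice, and her buyers cannot resell. Each sale moves the published odds, so later players learn for free what earlier players paid for.

We prove that in large pools the best total profit is always between one quarter of a pot and one pot per nat of mutual information. The rate tends to **one pot per nat** as the information grows, uniformly over all joint laws of data and outcome. No logarithm appears in the rules or in anyone's preferences. As in a coding theorem, there is a converse that applies to every policy and a random construction that nearly meets it. We also determine the largest possible gap between price and information, which is asymptotic to $\log I$.

## II. The Model

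A *source* is a joint law $P$ of a dataset $S$ and an outcome $W$. Both take finitely many values, each with positive probability, and $W$ takes $K\ge2$ values. Any public data is absorbed into $P$. With natural logarithms, put

$$
L(s,w)=\frac{P(w\mid s)}{P(w)},\qquad I=\mathbb E\log L(S,W).
$$

There are $T$ rounds. In each of them the seller P1 and $N-1$ new *ordinary players* pay one unit each and bet on a value of $W$. The outcome is revealed after round $T$. The pot of each round is then split equally among the correct bets of that round, or refunded if there are none. We make the following assumptions.

- **(A1)** The source is common knowledge, and only P1 observes $S$. Everyone is risk-neutral.
- **(A2)** Before seeing $S$, P1 publicly commits to a *policy*. At the start of a round she may make a public announcement. She then offers each ordinary player a signal, at a nonnegative price determined by the public history. Announcements, signals and her own bets are finitely valued random functions of $S$, the public history and her earlier random draws. Signals and prices may differ between players, and signals may be arbitrarily correlated.
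- **(A3)** Purchases are private, and they affect neither the signals on offer nor P1's bet in that round. A buyer may bet as he likes but cannot pass his signal on.
- **(A4)** After each round, the number $n_w$ of bets on each outcome $w$ is published.

We ask two questions.

**Q1. How much can P1 earn from her dataset?**

**Q2. How should she sell it?**

### A. Strategies and Nash equilibrium

An ordinary player either declines the offer and names an outcome, or buys and names an outcome as a function of his signal. Players may randomize independently. An *equilibrium* specifies a Bayesian Nash equilibrium of the current round at each public history of positive probability, with beliefs given by Bayes' rule. A player's payoff does not depend on later rounds, so equilibria exist by Nash's theorem, applied round by round.

### B. Price of data

Let $\Pi_t$ be P1's profit in round $t$, that is, her fees plus her net winnings. Let $\gamma=(\gamma_1,\dots,\gamma_T)$ be positive weights, for instance discount factors. Since equilibria need not be unique, we define a pessimistic and an optimistic price, in units of one pot:

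$$
\Psi^-(\gamma)=\liminf_{N\to\infty}\ \sup_{\text{policy}}\ \inf_{\text{equilibrium}}\ \frac1N\sum_t\gamma_t\,\mathbb E\,\Pi_t ,
$$

$$
\Psi^+(\gamma)=\limsup_{N\to\infty}\ \sup_{\text{policy}}\ \sup_{\text{equilibrium}}\ \frac1N\sum_t\gamma_t\,\mathbb E\,\Pi_t .
$$

We write $\Psi^\pm$ for the supremum over $T$ of $\Psi^\pm(1,\dots,1)$. Thus the pools become large first, and the number of rounds is then unrestricted. If P1 sells nothing, her expected profit is at most $2K$ stakes per round (Appendix A), so on this scale all her profit is due to trade.

## III. Results

### A. Unrestricted number of rounds

**Price and information.** Our main result answers Q1.

**Theorem 1.** *Under (A1)–(A4), every source satisfies*

$$
\max\Big\{\frac I4,\ I-\log(1+I)-3\Big\}\ \le\ \Psi^-\ \le\ \Psi^+\ \le\ I .
$$

*If $K=2$, then also $\Psi^-\ge I/2$.*

Two of the bounds have simple finite-size forms, with absolute implied constants. No equilibrium of any policy earns more than $NI+O(KT)$. With $T=\lceil\max L\rceil$, there is a policy that earns at least $N(I-\log(1+I)-3)-O(KT)$ in every equilibrium.

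**Selling the removal of decoys.** The latter policy answers Q2 when $I$ is large. P1 simulates many synthetic datasets from the law of $S$, inserts the true one at a random position, and publishes the list. In each round she sells the position of one decoy, and afterwards she deletes it publicly. When $M$ entries remain, she charges slightly less than $1/M$.

Informally, while $M\ll e^I$ the entries point to nearly disjoint sets of outcomes. A player who does not buy wastes his stake on the doomed entry with probability $1/M$, so almost everyone buys. The revenue is a harmonic sum up to about $e^I$, which is about $I$. Appendix B gives the proof.

**Optimality of the bounds.** Theorem 1 shows that the coefficient of $I$ in the upper bound cannot be lowered. The lower bounds are sharp as well.

**Theorem 2.** *Assume (A1)–(A4).*

*(a) There are sources with $I\to\infty$ and $\Psi^+\le I-\log I+4\log\log I+O(1)$.*

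*(b) The infimum of $\Psi^+/I$ over sources with $I>0$ is $1/4$.*

*(c) If $|\log L(s,w)|\le\varepsilon$ for all $s,w$, then $\Psi^+\le e^{\varepsilon}I/2$.*

In particular, weakly informative data about a coin toss is worth asymptotically half a pot per nat. The proofs of (a) and (b) exploit the buyers' freedom: a signal meant to steer a buyer towards one outcome may be more useful to him for betting on another.

### B. Limited time and discounting

**Supply and demand.** A sequence of sources is *information stable* if $I\to\infty$ and $\log L(S,W)/I\to1$ in probability. An example is given by longer and longer strings of i.i.d. pairs $(S_j,W_j)$ with $S_j$ and $W_j$ dependent.

**Theorem 3.** *Assume (A1)–(A4) and $I>0$. Define $\nu>0$ and $V(\gamma)$ by*

$$
\sum_{t=1}^T\Big(\log\frac{\gamma_t}{\nu}\Big)_+=I,\qquad V(\gamma)=\sum_{t=1}^T(\gamma_t-\nu)_+ . \tag{1}
$$

*Every source satisfies $\Psi^+(\gamma)\le V(\gamma)$. Along any information-stable sequence, $\Psi^-(\gamma)/V(\gamma)\to1$ uniformly in $T$ and $\gamma$.*

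The first equation in (1) is a market-clearing condition. The supply is $I$ nats, round $t$ demands $(\log(\gamma_t/\nu))_+$ nats, and $\nu$ is the marginal value of a nat. With unit weights,

$$
V=T\big(1-e^{-I/T}\big).
$$

For information-stable sources, therefore, nearly $I$ pots can be collected if and only if $T/I\to\infty$.

### C. Strings of coin tosses

As in [6], take a coin whose bias has a uniform prior, together with a fixed public string of past tosses.

**Corollary 4.** *Let $S$ consist of $m$ further past tosses, and let $W$ be the number of Heads in the next $m$ tosses. Under (A1)–(A4), $\Psi^\pm=\frac12\log m+O(\log\log m)$ as $m\to\infty$.*

## IV. Discussion

In our game, scarcity comes from the publication of the odds. A signal can be sold only if it changes bets, and the changed bets disclose it. The mutual information is the stock that this process uses up, and the decoy policy wastes almost none of a large stock.

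The closest earlier approaches are the following.

- **Pricing through competition.** The payoff rule and the seller who competes with her customers come from [6, 7]. Those works price one given transaction. We optimize over all policies, and we replace the subjective equilibria of [6] by Bayesian ones.
- **Entropy as a value of information.** Kelly [3] and Barron and Cover [4] relate mutual information to the growth rate of wealth at given odds; see also [8]. Closest to our converse is the theorem of Touzo, Marsili and Zagier [9]. In a binary Glosten–Milgrom market with exogenous noise traders, they bound informed gains by a "temperature" times the entropy of the asset value, with asymptotic equality when noise traders dominate. Our source is arbitrary, all bets by the ordinary players are optimal, and the release of information is designed. Entropy also serves as a depletable stock in repeated zero-sum games [10].
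- **Selling information that leaks.** Admati and Pfleiderer [11] introduced personalized noise as a response to leakage, and our policy for the bounds $I/4$ and $I/2$ uses this idea. Gradual use or sale of information appears in [12–14]. Kuwahara and Sugano [15] recently showed that information behaves as a stock when buyers arrive one at a time, observe earlier actions and impose no payoff externalities. Their stock is the value of full information in the buyers' decision problem, and selling full information is optimal. Here it is competition for a common pot that selects Shannon's measure.
- **Techniques.** The list of decoys is a random codebook [2], and we estimate the posterior weight of its true entry by Jensen's inequality, as in [16]. Square-root rules for betting pools go back to Isaacs [17]. Our incentive inequalities are obedience constraints [18, 19]. Combining them through a flow follows the duality behind virtual values in auction theory [20, 21].

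The theorems concern large pools. The finite-size errors are small only when $N$ is large compared with $KT$, and necessarily $K\ge e^I$. As in [6], players cannot abstain from betting. We have not treated resale, long-lived buyers, competing sellers or a seller without commitment. For a given source with moderate $I$, the exact price within the bounds of Theorem 1 remains open.

## V. Methods

### A. Returns in a single round

Fix a round and its public history $h$, including the latest announcement. In arguments about one round, probabilities are conditional on $h$. Let $p$ be the law of $W$ given $h$. We reserve $P$ for the source.

A player's *return* is what he receives from the pot, and his *net return* is his return minus any price paid. Returns sum to $N$. Writing $g=\mathbb E[\Pi_t\mid h]/N$, we have

$$
\sum_{i\text{ ordinary}}\mathbb E[\text{net return of }i]=N-1-Ng,\qquad g\ge-1/N. \tag{2}
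$$

### B. Information revealed by the odds

Let $q$ be the law of $W$ given $h$ and the counts $n=(n_w)$ of the round. For $p(w)>0$ put $\ell_w=q(w)/p(w)$, so that $\mathbb E\,\ell_w=1$. With $\phi(z)=z\log z-z+1$, the information revealed by the counts is

$$
I_h=\mathbb E\log\frac{q(W)}{p(W)}=\sum_wp(w)\,\mathbb E\,\phi(\ell_w).
$$

Put $\xi_w=p(w)/P(w)$ and $\xi'_w=q(w)/P(w)$. Given $S$, the public history is independent of $W$. Hence $\xi_w=\mathbb E[L(S,w)\mid h]$ is a martingale along the public history, starting from $1$. Every step of a martingale increases the expectation of a convex function $f$, at least weakly. Keeping only the steps due to the counts, we get

$$
\sum_{\text{rounds}}\mathbb E\big[f(\xi'_w)-f(\xi_w)\big]\le\mathbb E f(L(S,w))-f(1). \tag{3}
$$

For $f=\phi$, the expected increment given $h$ is $\xi_w\,\mathbb E\phi(\ell_w)$. Summing (3) against $P(w)$ gives

$$
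\sum_{\text{rounds}}\mathbb E\,I_h\le\sum_wP(w)\,\mathbb E\phi(L(S,w))=I. \tag{4}
$$

We also use the following inequalities, obtained by comparing second derivatives:

$$
\tfrac12e^{-\varepsilon}\phi(z)\le(\sqrt z-1)^2\le\tfrac12e^{\varepsilon}\phi(z)\qquad\text{for }|\log z|\le2\varepsilon. \tag{5}
$$

### C. Summary of the proofs

1. **Upper bounds (Appendix A).** A player can always decline to buy. This limits the profit of a round in terms of $I_h$, and (4) sums the limits.
2. **Lower bounds (Appendix B).** We bound the number of non-buyers in every equilibrium, first for a common signal and then for personalized signals.
3. **Optimality (Appendix C).** A buyer can also switch from one bet to another. These constraints give stronger upper bounds for suitable sources.
4. **Coin tosses (Appendix D).** We estimate $I$ for the source of Corollary 4.

Implied constants are absolute unless stated otherwise.

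## Appendix A: Upper bounds

For $p(w)>0$ define

$$
\pi(w)=\frac{n_w+1}{N+K},\qquad x_w=\frac{\pi(w)}{p(w)},
$$

so that $\sum_wp(w)x_w\le1$.

**Lemma A.1.** *In every equilibrium, for distinct $w,v$ in the support of $p$,*

$$
\mathbb E\Big[\frac{\ell_w}{x_w}\Big]\le1-g+O\Big(\frac KN\Big), \tag{6}
$$

$$
\mathbb E\Big[\frac{x_w\ell_v}{x_v}\Big]\le1+O\Big(\frac{K}{Np(w)}\Big). \tag{7}
$$

*Proof.* Suppose a player deviates by declining the offer and betting on $w$. By (A3) the other bets do not change. His return is therefore at least $N\mathbf 1\{W=w\}/(n_w+1)$, where $n$ denotes the equilibrium counts. Averaging over the ordinary players and using (2),

$$
\frac N{N+K}\,\mathbb E\Big[\frac{\ell_w}{x_w}\Big]=\mathbb E\Big[\frac{N\mathbf 1\{W=w\}}{n_w+1}\Big]\le\frac{N-1-Ng}{N-1}\le2. \tag{8}
$$

This gives (6). It also gives $\Pr(W=w,\ n_w=0)\le2/N$, so a refund has probability at most $2K/N$.

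A player can also keep his purchase decision and bet on $v$ whenever he would have bet on $w$. Let $m_w$ be the number of ordinary bets on $w$. Together these bets receive at most $N$, and they receive nothing unless $W=w$ or there is a refund. Summing the incentive constraints over the players,

$$
\mathbb E\Big[\frac{m_wN\mathbf 1\{W=v\}}{n_v+1}\Big]\le Np(w)+2K .
$$

Since $n_w+1\le m_w+2$, this and (8) yield

$$
p(w)\,\mathbb E\Big[\frac{x_w\ell_v}{x_v}\Big]=\mathbb E\Big[\frac{(n_w+1)\mathbf 1\{W=v\}}{n_v+1}\Big]\le p(w)+\frac{2K+4}N .\qquad\blacksquare
$$

*Proof of the upper bounds in Theorems 1 and 3.* Average (6) against $p$. By the inequalities of Jensen and Gibbs,

$$
1-g+O(K/N)\ge\mathbb E\,\frac{p(W)}{\pi(W)}\ge\exp\Big(-\mathbb E\log\frac{\pi(W)}{p(W)}\Big)\ge e^{-I_h}.
$$

Let $r_t$ be the mean of $I_h$ in round $t$. By concavity and (4),

$$
\frac{\mathbb E\,\Pi_t}N\le1-e^{-r_t}+O(K/N),\qquad r_t\ge0,\qquad\sum_tr_t\le I.
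$$

The total expected profit is thus at most $NI+O(KT)$. Under the same constraints, the concave function $\sum_t\gamma_t(1-e^{-r_t})$ is maximized at $r_t=(\log(\gamma_t/\nu))_+$, by the Lagrange conditions with multiplier $\nu$. Its maximum is $V(\gamma)$. $\blacksquare$

Finally, suppose that nothing is sold. The ordinary bets are then independent of $W$ given $h$. Let $k_w$ count the other ordinary bets on $w$. A player who bets at random according to $p$ has expected return at least

$$
N\,\mathbb E\sum_w\frac{p(w)^2}{k_w+2}\ge\frac N{N+2K-2},
$$

by Cauchy–Schwarz. Then (2) gives $Ng\le2K-2$, as claimed in Section II.

## Appendix B: Lower bounds

In all the policies below P1 bets on a fixed outcome, which costs her at most one unit per round. We may assume $I>0$.

### 1. Demand for a common signal

Put $c_N=(N-1)/(N+K-1)$.

**Lemma B.1.** *Suppose P1 offers the same signal $Y$ to every ordinary player at price $c_N\psi$, where $0\le\psi<1$. Let*

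$$
\beta_w=\min_B\frac{\Pr(W=w,\ B)}{\Pr(B)-\psi},
$$

*where $B$ ranges over events determined by $Y$ with $\Pr(B)>\psi$. Then in every equilibrium*

$$
g\ge\psi\Big(1-\sum_w\beta_w\Big)-O(K/N).
$$

*Proof.* Let $u_w$ be the expected number of players who decline the offer and bet on $w$. We claim that $u_w\le1+N\beta_w/c_N$.

Assume $u_w>1$, and take a player who uses this pure strategy with positive probability. It is then a best reply for him. Write $P_Y(v)=\Pr(W=v\mid Y)$, and let $k_v$ be the number of other bets on $v$, so that $\sum_vk_v=N-1$. Given $Y$, the vector $k$ is independent of $W$. Given $Y$ and $k$, a bet on $v$ has expected return

$$
z+P_Y(v)\Big(\frac N{k_v+1}-\mathbf 1\{k_v=0\}\Big),\qquad z=\sum_{v'}P_Y(v')\mathbf 1\{k_{v'}=0\}.
$$

So a bet on $w$ returns at most $z+NP_Y(w)/(k_w+1)$. By Cauchy–Schwarz, a bet drawn at random from $P_Y$ returns at least

$$
z+(N-1)\sum_v\frac{P_Y(v)^2}{k_v+1}\ge z+c_N .
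$$

Let $X$ be the number of other players who decline and bet on $w$. Then $k_w\ge X$. Moreover $X$ is independent of $(Y,W)$, and it is a sum of independent Bernoulli variables with mean at least $u_w-1$. Hence

$$
\mathbb E\frac1{X+1}=\int_0^1\mathbb E\,y^X\,dy\le\int_0^1e^{-(u_w-1)(1-y)}dy\le\frac1{u_w-1}.
$$

Consider the deviation in which the player buys, bets according to $P_Y$ on $B$, and bets on $w$ otherwise. It is not profitable, so

$$
c_N\psi\ge c_N\Pr(B)-\frac{N\Pr(W=w,\ B)}{u_w-1}.
$$

This proves the claim. The expected fees are therefore

$$
c_N\psi\Big(N-1-\sum_wu_w\Big)\ge N\psi\Big(1-\sum_w\beta_w\Big)-O(K).\qquad\blacksquare
$$

### 2. The decoy policy

Fix integers $M_0\ge M_1\ge\dots\ge M_T\ge1$ and $\eta\in(0,1)$. P1 publishes a list of $M_0$ entries. It contains $S$ in a uniformly random position, and the other entries are independent samples from the law of $S$. In round $t$ she selects $M_{t-1}-M_t$ of the remaining decoys uniformly at random. She sells their positions at price $c_N\psi_t$, where

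$$
\psi_t=(1-\eta)\Big(1-\frac{M_t}{M_{t-1}}\Big).
$$

Before the next round she announces these positions and deletes them.

**Lemma B.2.** *In every equilibrium of this policy, with $L=L(S,W)$,*

$$
\frac{\mathbb E\,\Pi_t}N\ge\psi_t\Big(1-\mathbb E\min\Big\{\frac1{1-\psi_t},\ \frac{M_{t-1}}{\eta L}\Big\}\Big)-O(K/N). \tag{9}
$$

*Proof.* Write $M=M_{t-1}$. We may assume $M_t<M$. The entries of the initial list are i.i.d. and independent of the true position, and the deletions treat all positions symmetrically. Past counts depend only on announced information and on the players' own randomization. Given $h$, the true position is therefore uniform among the remaining entries $s_1,\dots,s_M$, and $p(w)=\frac1M\sum_jP(w\mid s_j)$.

Let $B_j$ be the event that position $j$ is selected in this round. Then $\Pr(B_j)=1-M_t/M$, so $\Pr(B_j)-\psi_t=\eta\Pr(B_j)$. Given $B_j$, the true position is uniform among the other $M-1$. For $p(w)>0$ put

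$$
\zeta(w)=\min_j\frac{\sum_{i\ne j}P(w\mid s_i)}{\sum_iP(w\mid s_i)}.
$$

Using the sure event and the events $B_j$ in the definition of $\beta_w$,

$$
\beta_w\le p(w)\min\Big\{\frac1{1-\psi_t},\ \frac M{M-1}\,\frac{\zeta(w)}\eta\Big\}. \tag{10}
$$

Outcomes with $p(w)=0$ have $\beta_w=0$.

We now average over $h$. Taking $j$ to be the true position gives

$$
\zeta(W)\le\sum_{i\text{ decoy}}\frac{P(W\mid s_i)}{P(W\mid S)}.
$$

Given $(S,W)$, the $M-1$ remaining decoys are independent samples from the law of $S$. Hence $\mathbb E[\zeta(W)\mid S,W]\le(M-1)/L$. The minimum in (10) is concave and increasing in $\zeta$, so Jensen's inequality and Lemma B.1 give (9). $\blacksquare$

*Proof that $\Psi^-\ge I-\log(1+I)-3$.* Take $T=\lceil\max L\rceil$ and $M_t=T+1-t$. In the round with $k+1$ entries we have $\psi_t=(1-\eta)/(k+1)$ and $1/(1-\psi_t)\le(k+1)/k$. The main term in (9) is then at least

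$$
(1-\eta)\,\mathbb E\Big[\frac1{k+1}-\min\Big\{\frac1k,\frac1{\eta L}\Big\}\Big]=(1-\eta)\,\mathbb E\Big[\Big(\frac1k-\frac1{\eta L}\Big)_+-\frac1{k(k+1)}\Big].
$$

For $0<z\le T$, comparison with an integral gives $\sum_{k=1}^T(1/k-1/z)_+\ge\log z-1$. Summing over $k$, we obtain

$$
\frac1N\sum_t\mathbb E\,\Pi_t\ge(1-\eta)\Big(I-\log\frac1\eta-2\Big)-O(KT/N).
$$

Choose $\eta=1/(1+I)$ and use $\eta I<1$. $\blacksquare$

*Proof of the lower bound in Theorem 3.* Fix $\varepsilon\in(0,1/3)$ and take $\eta=\varepsilon$. Put

$$
r_t=\Big(\log\frac{\gamma_t}\nu\Big)_+,\qquad z_t=\exp\Big(\varepsilon I+(1-3\varepsilon)\sum_{t'>t}r_{t'}\Big),\qquad M_t=\lfloor z_t+U\rfloor,
$$

where $U$ is uniform on $[0,1)$. Since $\mathbb EM_t=z_t$ and $M_{t-1}\le z_{t-1}+1$,

$$
\mathbb E\Big[1-\frac{M_t}{M_{t-1}}\Big]\ge\frac{z_{t-1}-z_t}{z_{t-1}+1}\ge\frac{(1-3\varepsilon)(1-e^{-r_t})}{1+e^{-\varepsilon I}}.
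$$

We can therefore fix a value of $U$ for which

$$
\sum_t\gamma_t\psi_t\ge\frac{(1-\varepsilon)(1-3\varepsilon)}{1+e^{-\varepsilon I}}\,V(\gamma).
$$

We have $1-\psi_t\ge\varepsilon$ and $M_0\le2e^{(1-2\varepsilon)I}$. So the expected minimum in (9) is at most

$$
\varepsilon^{-1}\,\mathbb E\min\big\{1,\ 2e^{(1-2\varepsilon)I}/L\big\}.
$$

This does not depend on $T$ or $\gamma$, and it tends to zero by information stability. Hence

$$
\Psi^-(\gamma)\ge\big((1-\varepsilon)(1-3\varepsilon)-o(1)\big)V(\gamma)
$$

uniformly in $T$ and $\gamma$. Let $\varepsilon\to0$. $\blacksquare$

### 3. Demand for personalized tips

Now P1 privately draws a signal $Y$ from her data. Each buyer receives a *tip*, which is an outcome drawn independently from a strictly positive distribution $\kappa_Y$. Define

$$
G(w,v)=\mathbb E\Big[\frac{\kappa_Y(w)\,\mathbf 1\{W=v\}}{\kappa_Y(v)}\Big].
$$

**Lemma B.3.** *Let $0\le\chi\le1$. Suppose that $G(w,v)\le p(w)$ for all $w,v$, and that $\sum_wG(w,v)\le1-\chi$ for all $v$. Then there is a price at which $g\ge\chi-O(K/\sqrt N)$ in every equilibrium.*

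*Proof.* We may assume $\chi>N^{-1/2}$. Set the price $\psi=\chi-N^{-1/2}$. Let $u$ be the expected number of non-buyers, and let $\bar n_Y(w)$ be the expected number of ordinary bets on $w$ given $Y$.

Let $a_i$ be the bet of player $i$, and consider $\mathbb E[\mathbf 1\{a_i=W\}/\kappa_Y(W)]$. If he buys and follows the rule $w\mapsto a(w)$, it equals $\sum_wG(w,a(w))\le1$. If he declines and bets on $v$, it equals $\sum_wG(w,v)\le1-\chi$. Given $Y$, the bets are independent of $W$. Therefore

$$
\mathbb E\frac{\bar n_Y(W)}{\kappa_Y(W)}\le N-1-u\chi,\qquad\mathbb E\frac1{\kappa_Y(W)}\le K.
$$

By Jensen's inequality and $1/z\ge2-z$, a player who buys and follows his tip has expected return at least

$$
\mathbb E\frac{N\kappa_Y(W)}{\bar n_Y(W)+2}\ge2-\frac1N\,\mathbb E\frac{\bar n_Y(W)+2}{\kappa_Y(W)}\ge1+\frac{u\chi-2K}N .
$$

The equilibrium net returns of the ordinary players sum to at most $N-(N-1-u)\psi$. Hence

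$$
(N-1)\Big(1+\frac{u\chi-2K}N-\psi\Big)\le N-(N-1-u)\psi .
$$

This gives $u(\chi-\psi)\le2K+2$, so $u=O(K\sqrt N)$. The expected fees are $(N-1-u)\psi\ge N\chi-O(K\sqrt N)$. $\blacksquare$

### 4. Gradual release

*Proof that $\Psi^-\ge I/4$, and that $\Psi^-\ge I/2$ when $K=2$.* Fix $\varepsilon>0$. Independently in each round, let $Y_t$ equal $S$ with a small positive probability, and let it be uniform on the values of $S$ otherwise. Choose this probability so that $\Pr(y\mid s)\le e^{2\varepsilon}\Pr(y\mid s')$ for all $y,s,s'$. P1 sells tips based on $Y_t$ and announces $Y_t$ before the next round.

The counts add nothing to the announcements. Hence the conditional mutual informations $I(W;Y_t\mid h)$ have expectations summing to $I(W;Y_1,\dots,Y_T)$. This tends to $I$ as $T\to\infty$, because the $Y_t$ eventually identify $S$.

Fix a round and write $Y=Y_t$. The law $p$ has full support. Define the unit vectors $e_w=(\sqrt{\Pr(y\mid W=w)})_y$, and put

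$$
\Delta=1-\Big\|\sum_wp(w)e_w\Big\|^2 .
$$

The ratios $\ell_w(y)=\Pr(W=w\mid y)/p(w)$ satisfy $|\log\ell_w(y)|\le2\varepsilon$. Thus $A_y=\sum_wp(w)\sqrt{\ell_w(y)}$ lies in $[e^{-\varepsilon},1]$. By (5),

$$
\Delta=\mathbb E(1-A_Y^2)\ge2e^{-\varepsilon}\,\mathbb E(1-A_Y)=e^{-\varepsilon}\sum_wp(w)\,\mathbb E\big(\sqrt{\ell_w(Y)}-1\big)^2\ge\tfrac12e^{-2\varepsilon}I(W;Y\mid h). \tag{11}
$$

For positive constants $c_w$, let $\kappa_y(w)$ be proportional to $c_w\sqrt{\Pr(y\mid W=w)}$. Then

$$
G(w,v)=p(v)\,\frac{c_w}{c_v}\,\langle e_w,e_v\rangle .
$$

- **General $K$.** Take $c_w=p(w)$. Then $G(w,v)=p(w)\langle e_w,e_v\rangle\le p(w)$, and $\sum_wG(w,v)\le\sqrt{1-\Delta}$. Lemma B.3 applies with $\chi=\Delta/2$.
- **$K=2$.** Label the outcomes $0,1$ and put $\omega=\langle e_0,e_1\rangle\ge e^{-\varepsilon}$. Then $\Delta=2p(0)p(1)(1-\omega)$. The matrix $\Gamma_{wv}=\sqrt{p(w)p(v)}\,\langle e_w,e_v\rangle$ is positive semidefinite, with trace one and positive entries. Let $\lambda\le1$ be its largest eigenvalue and $z$ a positive eigenvector, and take $c_w=\sqrt{p(w)}\,z_w$. Then $G(w,v)=\Gamma_{wv}z_w/z_v$, so $\sum_wG(w,v)=\lambda$. Also $G(v,v)=p(v)$, so $G(w,v)=\lambda-p(v)\le p(w)$ for $w\ne v$. Lemma B.3 applies with
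$$
\chi=1-\lambda\ge\det\Gamma=p(0)p(1)(1-\omega^2)\ge e^{-\varepsilon}\Delta .
$$

Insert (11), sum over the rounds, and let $N\to\infty$, then $T\to\infty$, then $\varepsilon\to0$. This completes the proof of Theorem 1. $\blacksquare$

## Appendix C: Optimality of the lower bounds

### 1. Combining the incentive constraints

We return to an arbitrary policy and to the notation of Appendix A. A *flow* is a family of numbers $\mu(w,v)\ge0$, indexed by distinct outcomes in the support of $p$, such that

$$
\theta(w):=p(w)+\sum_v\mu(w,v)-\sum_v\mu(v,w)\ge0\quad\text{for all }w .
$$

It defines *virtual likelihood ratios*

$$
\tilde\ell_w=\ell_w+\sum_v\frac{\mu(w,v)}{p(w)}(\ell_w-\ell_v).
$$

**Lemma C.1.** *Let $\mu$ be a flow with $\sum_v\mu(w,v)\le Cp(w)$ and $\tilde\ell_w\ge0$ for all $w$. Let $F$ be a set of outcomes that neither send nor receive flow. Then in every equilibrium*

$$
g\le\sum_{w\notin F}p(w)\,\mathbb E\phi(\tilde\ell_w)+\sum_{w\in F}p(w)\,\mathbb E(\sqrt{\ell_w}-1)^2+O\Big(\frac{(1+C)K^2}N\Big).
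$$

*Proof.* Multiply (6) by $\theta(w)$ and (7) by $\mu(w,v)$, and sum. We have $\sum_w\theta(w)=1$, $\mathbb E\ell_w=1$ and $\sum_wp(w)(1-x_w)\ge0$. So, up to the stated error, $g$ is at most

$$
\mathbb E\Big[\sum_w\theta(w)\ell_w\Big(1-\frac1{x_w}\Big)+\sum_{w,v}\mu(w,v)\ell_v\Big(1-\frac{x_w}{x_v}\Big)+\sum_wp(w)(1-x_w)\Big].
$$

An outcome $w\in F$ contributes

$$
p(w)\Big(\ell_w-\frac{\ell_w}{x_w}+1-x_w\Big)\le p(w)(\sqrt{\ell_w}-1)^2 .
$$

In the remaining terms of the first two sums, use $1-1/z\le\log z$. The coefficient of $\log x_w$ becomes $p(w)\tilde\ell_w$. Finally, $\tilde\ell\log x+1-x\le\phi(\tilde\ell)$ for all $x>0$. $\blacksquare$

*Proof of Theorem 2(c).* Both $p$ and $q$ are mixtures of the laws $P(\cdot\mid s)$, so $|\log\ell_w|\le2\varepsilon$. Apply Lemma C.1 with zero flow and with every outcome in $F$. By (5), $g\le\frac12e^\varepsilon I_h+O(K^2/N)$. Now use (4). $\blacksquare$

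### 2. The constant one quarter

*Proof of Theorem 2(b).* Fix $J\ge2$, and define $c_1,\dots,c_J$ by $\sum_{i=j}^Jc_i=2/(j(j+1))$. These numbers sum to one. For $j<J$,

$$
c_j=\frac4{j(j+1)(j+2)},\qquad\frac{\sum_{i>j}c_i}{c_j}=\frac j2 .
$$

Let $S=\pm1$ be a fair sign. Let $W=(\sigma,j)$ with $\sigma=\pm1$ and $1\le j\le J$, where

$$
P(\sigma,j\mid s)=\tfrac12c_j(1+\varepsilon\sigma js).
$$

Here $\varepsilon>0$ is small, and implied constants in this proof depend only on $J$.

Let $\bar s=\mathbb E[S\mid h]$ and $D=\mathbb E[S\mid h,n]-\bar s$. Then

$$
\ell_{\sigma,j}-1=\frac{\varepsilon\sigma jD}{1+\varepsilon\sigma j\bar s}=\varepsilon\sigma D\,(j+O(\varepsilon)).
$$

Send the amount $\sum_{i>j}p(\sigma,i)$ from $(\sigma,j)$ to $(\sigma,j+1)$. This is a flow, since $\theta(\sigma,1)>0$ and $\theta(\sigma,j)=0$ for $j>1$. For $j<J$, the outflow divided by $p(\sigma,j)$ is $j/2+O(\varepsilon)$. Therefore

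$$
\tilde\ell_{\sigma,j}-1=\varepsilon\sigma D\,(b_j+O(\varepsilon)),\qquad b_j=j/2\ \ (j<J),\qquad b_J=J.
$$

Since $\phi(1+z)=\frac12z^2(1+O(z))$, for every value of $D$ we have

$$
\sum_wp(w)\phi(\tilde\ell_w)=\Big(\frac{\sum_jc_jb_j^2}{\sum_jc_jj^2}+O(\varepsilon)\Big)\sum_wp(w)\phi(\ell_w).
$$

Apply Lemma C.1 with $F=\emptyset$, and then (4). As $c_JJ^2\le2$,

$$
\frac{\Psi^+}I\le\frac14+\frac2{\sum_jc_jj^2}+O(\varepsilon).
$$

Let $\varepsilon\to0$ and then $J\to\infty$. The sum $\sum_jc_jj^2$ diverges, so the infimum is at most $1/4$. Theorem 1 gives the reverse inequality. $\blacksquare$

### 3. The logarithmic loss

*Proof of Theorem 2(a).* Let $d$ be a large integer, and put

$$
\delta=\frac1{\log d},\qquad a=\frac{16}{\delta^2},\qquad b=\frac{\delta^2d}{32}.
$$

For large $d$ we have $\delta\le1/2$ and $1<a<b$.

**Step 1: the source.** Let $S$ be uniform on a set of $2^d$ points. A *clue* is obtained by drawing $\tau$ uniformly from $\{1,\dots,d\}$, and then a uniformly random set $A$ of size $2^{d-\tau}$ that contains $S$. Let $Q$ be the marginal law of $A$. Given $S=s$, the clue has law $Q(A)\Lambda(A,s)$, where $\Lambda(A,s)=2^\tau\mathbf 1\{s\in A\}$.

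The outcome $W$ is the point $S$ with probability $\delta$, a clue with probability $(1-\delta)^2$, and an independent sample from $Q$ otherwise. Points and singleton sets count as different outcomes. Thus

$$
P(A)=(1-\delta)Q(A),\qquad L(s,A)=(1-\delta)\Lambda(A,s)+\delta .
$$

In the three cases we have, respectively, $L=2^d$, $L\ge2^{\tau-1}$ and $L\ge\delta$. Hence $\frac18(d-1)\log2-1\le I\le d\log2$, and $\log I=\log d+O(1)$.

**Step 2: the flow.** Let $\alpha$ be the law of $S$ given $h$, and put $X_A=2^\tau\alpha(A)$. Then $p(s)=\delta\alpha_s$ and $\xi_A=(1-\delta)X_A+\delta$. Call $A$ *intermediate* if $a\le\xi_A\le b$. For intermediate $A$ set

$$
\mu(A,s)=\frac{1-\delta}\delta\,p(A)\,\Lambda(A,s)\,\alpha_s ,
$$

and let all other values of $\mu$ vanish. The outflow of $A$ is $p(A)(\xi_A-\delta)/\delta\le(b/\delta)p(A)$.

After the round, the posterior of $S$ is $(\alpha_s\ell_s)_s$, so

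$$
\xi_A\ell_A=(1-\delta)\sum_s\Lambda(A,s)\alpha_s\ell_s+\delta .
$$

For intermediate $A$ it follows that

$$
\tilde\ell_A=\ell_A+\frac{(\xi_A-\delta)\ell_A-(\xi_A\ell_A-\delta)}\delta=1 .
$$

Points send no flow, so $\tilde\ell_s=\ell_s$.

**Step 3: $\mu$ is a flow.** We must show that the inflow at $s$ is at most $\delta\alpha_s$. Let $\mathbb E_s$ denote expectation over a clue drawn given $S=s$, with $\alpha$ held fixed. The inflow is at most $(\alpha_s/\delta)\,\mathbb E_s[\xi_A;\ A\text{ intermediate}]$. An intermediate $A$ has $a\le\xi_A\le X_A\le2b$. So it suffices to prove

$$
\mathbb E_s[X_A;\ a\le X_A\le2b]\le\delta^2. \tag{12}
$$

Write $X_A=\sum_{s'\in A}2^\tau\alpha_{s'}$. Let $X''$ be the sum of the terms with $s'\ne s$ that are at most $1$. Let $X'$ be the sum of the remaining terms that are at most $2b$. On the event in (12) we have $X_A=X'+X''$. Either $X_A\le2X'$, or $X''\ge X_A/2\ge a/2$. In both cases

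$$
X_A\le2X'+4(X'')^2/a .
$$

Given $\tau$, a point other than $s$ lies in $A$ with probability at most $2^{-\tau}$. Two distinct such points both do so with probability at most $4^{-\tau}$. Hence $\mathbb E_s(X'')^2\le2$.

The term $s'=s$ contributes at most $4b/d$ to $\mathbb E_sX'$, by summing a geometric series over $\tau$. For $s'\ne s$, at most $\log_2(2b)+1\le4b$ values of $\tau$ satisfy $1<2^\tau\alpha_{s'}\le2b$, and each contributes at most $\alpha_{s'}/d$. So $\mathbb E_sX'\le8b/d$. The left side of (12) is therefore at most $16b/d+8/a=\delta^2$.

Lemma C.1 now applies, with $F$ the family of sets that are not intermediate. Uniformly in $h$, as $N\to\infty$,

$$
g\le\sum_{w\text{ a point}}P(w)\,\mathbb E\big[\phi(\xi'_w)-\phi(\xi_w)\big]+\sum_{A:\ \xi_A\notin[a,b]}P(A)\,\mathbb E\Big(\sqrt{\xi'_A}-\sqrt{\xi_A}\Big)^2+o(1). \tag{13}
$$

**Step 4: summing over the rounds.** Define

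$$
f(z)=\phi(z)-\int_a^b\frac{(z-u)_+}u\,du+(z-a)_++(z-b)_+ .
$$

Then $f(1)=0$. The measure $f''$ has density $1/u$ outside $(a,b)$, density zero inside, and unit atoms at $a$ and $b$. In particular $f$ is convex. We claim that for $y>0$ and positive $z\notin[a,b]$,

$$
(\sqrt y-\sqrt z)^2\le f(y)-f(z)-f'(z)(y-z). \tag{14}
$$

The left side equals $\int|1-\sqrt{y/u}|\,du$ and the right side equals $\int|y-u|\,f''(du)$, both taken over the interval between $z$ and $y$. We have $|1-\sqrt{y/u}|\le|y-u|/u$, which proves (14) if this interval misses $[a,b]$. Otherwise let $c\in\{a,b\}$ be the first endpoint met on the way from $z$ to $y$. The same comparison covers the part between $z$ and $c$. The rest of the left side is $(\sqrt y-\sqrt c)^2\le|y-c|$, which the atom at $c$ covers.

Since $\mathbb E\xi'_A=\xi_A$, inequality (14) and convexity bound the second sum in (13) by $\sum_AP(A)\,\mathbb E[f(\xi'_A)-f(\xi_A)]$, where $A$ now ranges over all sets. By (3),

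$$
\Psi^+\le\sum_{w\text{ a point}}P(w)\,\mathbb E\phi(L(S,w))+\sum_AP(A)\,\mathbb Ef(L(S,A)).
$$

Evaluating the integral in the definition of $f$ gives

$$
f(z)\le\phi(z)+2z-z\log(b/a)\,\mathbf 1\{z\ge b\}.
$$

Consequently

$$
\Psi^+\le I+2-\log(b/a)\,\Pr\big(W\text{ is a set and }L(S,W)\ge b\big).
$$

The probability is at least $(1-\delta)^2\Pr(2^\tau\ge2b)=1-O(\delta)$. Also $\log(b/a)=\log d-4\log\log d-O(1)$. Since $\delta\log d=1$ and $\log I=\log d+O(1)$, the result follows. $\blacksquare$

## Appendix D: Strings of coin tosses

*Proof of Corollary 4.* By Theorem 1 it suffices to show that $I=H(W)-H(W\mid S)=\frac12\log m+O(1)$, where $H$ denotes entropy. Implied constants here depend on the public string.

Given that string, the bias $\rho$ has a bounded Beta density. Hence $\Pr(W=k)=O(1/m)$ for every $k$. As $W$ takes $m+1$ values, $H(W)=\log m+O(1)$.

Let $Z$ be $W$ minus the number of Heads in $S$. Then $\mathbb EZ^2\le m/2$. Every integer-valued variable satisfies $H(Z)\le\frac12\log\big(2\pi e(\operatorname{Var}Z+\frac1{12})\big)$ [22]. Therefore $H(W\mid S)\le H(Z)\le\frac12\log m+O(1)$.

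Conversely, every probability of the binomial law with parameters $(m,\rho)$ is $O\big((m\rho(1-\rho))^{-1/2}\big)$, and $\log(\rho(1-\rho))$ is integrable. Hence

$$
H(W\mid S)\ge H(W\mid S,\rho)=H(W\mid\rho)\ge\tfrac12\log m-O(1).\qquad\blacksquare
$$

## References

[1] H. Hotelling, The economics of exhaustible resources, *J. Polit. Econ.* 39 (1931).

[2] C. E. Shannon, A mathematical theory of communication, *Bell Syst. Tech. J.* 27 (1948).

[3] J. L. Kelly, A new interpretation of information rate, *Bell Syst. Tech. J.* 35 (1956).

[4] A. R. Barron and T. M. Cover, A bound on the financial value of information, *IEEE Trans. Inf. Theory* 34 (1988).

[5] R. Hanson, Combinatorial information market design, *Inf. Syst. Front.* 5 (2003).

[6] P. Casaburi, G. Piccioli and P. Vivo, A game-theoretic principle for pricing data as a commodity, arXiv:2510.07101.

[7] L. Gamberi, A. Annibale and P. Vivo, Price of information in games of chance: a statistical physics approach, arXiv:2310.17251.

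[8] A. Cabrales, O. Gossner and R. Serrano, Entropy and the value of information for investors, *Am. Econ. Rev.* 103 (2013).

[9] L. Touzo, M. Marsili and D. Zagier, Information thermodynamics of financial markets: the Glosten–Milgrom model, arXiv:2010.01905.

[10] O. Gossner and N. Vieille, How to play with a biased coin?, *Games Econ. Behav.* 41 (2002).

[11] A. R. Admati and P. Pfleiderer, A monopolistic market for information, *J. Econ. Theory* 39 (1986).

[12] A. S. Kyle, Continuous auctions and insider trading, *Econometrica* 53 (1985).

[13] G. Cespa, Information sales and insider trading with long-lived information, *J. Finance* 63 (2008).

[14] J. Hörner and A. Skrzypacz, Selling information, *J. Polit. Econ.* 124 (2016).

[15] K. Kuwahara and T. Sugano, Selling information with social learning, arXiv:2612.12506.

[16] M. H. Yassaee, M. R. Aref and A. Gohari, A technique for deriving one-shot achievability results in network information theory, *Proc. IEEE ISIT* (2013).

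[17] R. Isaacs, Optimal horse race bets, *Am. Math. Monthly* 60 (1953).

[18] D. Bergemann and S. Morris, Bayes correlated equilibrium and the comparison of information structures in games, *Theor. Econ.* 11 (2016).

[19] F. Koessler, M. Scarsini and T. Tomala, Convergence and correlation in large games, arXiv:2107.06312.

[20] R. B. Myerson, Optimal auction design, *Math. Oper. Res.* 6 (1981).

[21] Y. Cai, N. R. Devanur and S. M. Weinberg, A duality based unified approach to Bayesian mechanism design, *Proc. STOC* (2016).

[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).
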